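\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Threshold Saturation Without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial coupling is expected to raise the message passing threshold of a mean field model to its static threshold. The known proofs need a recursion that preserves an order, and this leaves out survey propagation for random $K$-satisfiability. We remove the assumption. For a finite coupling window whose weights decay like the inverse distance, we prove saturation for every Lipschitz recursion that derives from a potential with a convex interaction term, when the chain is terminated in the nondegenerate global minimum of the potential. The proof dilates the profile instead of shifting it. It follows that, with this window and for every $K\geq3$, the survey propagation threshold of coupled $K$-satisfiability converges to the satisfiability threshold. For the usual flat window we prove the same convergence when $K$ is large. For $Q$-coloring with color-symmetric surveys both windows give convergence to the static threshold of the cavity method. The general theorem is false for the flat window, already for plane rotors.
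\end{abstract}

\section{Introduction}

When low-density parity-check codes are coupled along a chain, their belief propagation threshold moves up to the maximum-a-posteriori threshold of the underlying code \cite{KRU}. Hassani, Macris and Urbanke \cite{HMU1} proposed that this is a property of mean field graphical models at large. Their most demanding test was random $K$-satisfiability ($K$-SAT). There the survey propagation (SP) equations acquire non-trivial solutions at a clause density $\alpha_{\rm SP}$ well below the static threshold $\alpha_s$. For $K=3$ the two values are about $3.93$ and $4.267$, and for large $K$ they are about $2^K\ln K/K$ and $2^K\ln2$ \cite{MMZ}. On the basis of population dynamics and of a large $K$ approximation, \cite{HMU1,HMU2} predicted that coupling closes this gap, and likewise for $Q$-coloring.

The static side of the prediction is now understood. A long chain has the same ground state energy as the individual system \cite{HMU2}. Moreover $\alpha_s$ is the true satisfiability threshold, by Ding, Sly and Sun for large $K$ \cite{DSS} and by Achlioptas and Vorobyev for all $K\geq3$ \cite{AV2}. On the message passing side, saturation has been proved for monotone scalar and vector recursions \cite{YJNP} and for density evolution on symmetric channels \cite{KYMP}, and unit clause propagation has been analyzed on coupled formulas \cite{AHMU}. General vector systems have been studied in a continuum approximation \cite{TTK}. To our knowledge, all proofs of saturation for the actual recursion rely on an order that the recursion preserves. SP has no evident order: a variable is pushed one way by the clauses where it is negated and the other way by the rest.

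In this paper we show that an order is not needed if the window is spread over many length scales. We use the \emph{harmonic window}, with weights proportional to $1/\max(|k|,\sqrt w)$ for $|k|\leq w$. Consider a Lipschitz recursion that has a potential with a convex interaction term. If the chain is terminated in the nondegenerate global minimum of the potential, then for large $w$ this phase is the only fixed point, whatever the length of the chain (Theorem~\ref{main}). The order parameter may be infinite dimensional. The classical argument shifts a monotone profile. Ours dilates an arbitrary profile, and the harmonic window is almost invariant under dilations. The idea of excluding stationary solutions by a dilation is due to Derrick \cite{Der} and Pohozaev \cite{Poh}; see \cite{ROS} for nonlocal equations.

For every $K\geq3$ this gives convergence of the coupled SP threshold to $\alpha_s$ with the harmonic window. For the flat window of \cite{HMU1} we prove the same convergence when $K$ is large, by a separate argument (Theorem~\ref{sat}). For $Q$-coloring, $Q\geq3$, we treat both windows, with color-symmetric surveys and with the static threshold defined by the cavity method (Theorem~\ref{col}). On the other hand Theorem~\ref{main} is false for the flat window (Proposition~\ref{rotor}). As in \cite{HMU1}, all statements concern the message passing equations of infinitely large individual systems.

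We begin with the general theorem, illustrate it on complete graphs, and then turn to constraint satisfaction.

\section{Coupled Recursions with a Potential}

\subsection{General Formalism}

Let $\cH$ be a real Hilbert space and $Y\subset\cH$ a closed convex set containing $0$. The individual system is a recursion $x=f(y)$, $y=g(x)$, in coordinates where the phase imposed at the boundary is the origin. We assume the following.

\smallskip
\noindent{\bf (A)} The map $g$ is the gradient of a convex function $G:\cH\to\mathbb R$. The map $f:Y\to\cH$ is the gradient, along every segment of $Y$, of a function $F:Y\to\mathbb R$. Both maps are $C$-Lipschitz, and $F,G,f,g$ vanish at $0$. The convex hull of $f(Y)$ is sent into $Y$ by $g$.
\smallskip

In particular $G\geq0$. Let $G^*(y)=\sup_x\{\ip xy-G(x)\}$. Evaluating the supremum at $x+(y-g(x))/C$ gives
\begin{equation}\label{fenchel}
G^*(y)+G(x)-\ip xy\geq\frac{\|y-g(x)\|^2}{2C},\qquad\text{and so}\qquad G^*(y)\geq\frac{\|y\|^2}{2C}.
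\end{equation}
The left side of the first inequality vanishes when $y=g(x)$. The potential of the individual system is $U=G^*-F$. The static condition is the following.

\smallskip
\noindent{\bf (B)} There is $\delta\in(0,1)$ such that $F\leq(1-\delta)G^*$ on $Y$.
\smallskip

By (\ref{fenchel}) and $F(y)\leq C\|y\|^2/2$, condition (B) holds exactly when $U(y)$ is bounded below by a positive multiple of $\|y\|^2$. This is what we mean by a nondegenerate global minimum.

A window is a finitely supported probability vector $(W_k)_{k\in\mathbb Z}$. The flat and harmonic windows of width $w\geq3$ are
$$
W_k=\frac1w\quad(0\leq k<w),\qquad\qquad W_k=\frac{c_w}{\max(|k|,\sqrt w)}\quad(|k|\leq w),
$$
where $c_w$ is the normalization. Let $I=\{-L,\dots,L\}$. A profile is a map $y:\mathbb Z\to Y$ that vanishes outside $I$. We set
$$
\bar y(z)=\sum_kW_k\,y(z-k),\qquad x(z)=f(\bar y(z)),\qquad\bar x(z)=\sum_kW_k\,x(z+k).
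$$
The coupled recursion is $y\mapsto Ty$, where $Ty(z)=g(\bar x(z))$ for $z\in I$ and $Ty(z)=0$ otherwise. Its potential, and its residual at $z\in I$, are
$$
\cU(y)=\sum_{z\in\mathbb Z}\bigl\{G^*(y(z))-F(\bar y(z))\bigr\},\qquad
r(z)=G^*(y(z))+G(\bar x(z))-\ip{\bar x(z)}{y(z)}.
$$
By (\ref{fenchel}), $r\geq0$, and $r$ vanishes identically exactly at fixed points. The potential is finite after one iteration. When it is finite, convexity of $G^*$ and Taylor's formula for $F$ give
\begin{equation}\label{descent}
\cU\bigl(y+t(Ty-y)\bigr)\leq\cU(y)-t\sum_{z\in I}r(z)+O(t^2),\qquad0\leq t\leq1.
\end{equation}
Thus every local minimizer of $\cU$ is a fixed point. If $F$ is convex the term $O(t^2)$ can be dropped.

\subsection{Chain with a Harmonic Window}

\begin{theorem}\label{main}
Assume (A) and (B). There is a constant $M$, depending only on $C$, such that for the harmonic window with $\ln w\geq M/\delta$, and for every $L$, the only fixed point of $T$ is $y=0$. If in addition $F$ is convex, the iterates of every profile converge to $0$ geometrically.
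\end{theorem}

\begin{IEEEproof}
Put $\epsilon=1/\ln w$. The implied constants below depend only on $C$.

\emph{The window.} We have $1/c_w\geq2\int_{\sqrt w}^wdt/t=\ln w$. The sequence $kW_k$ increases from $-c_w$ to $c_w$ on $[-w,w]$ and vanishes elsewhere. Hence
\begin{equation}\label{window}
\sum_k|kW_k-(k+1)W_{k+1}|\leq4\epsilon,\qquad\sum_k|W_k-W_{k+1}|\leq\frac{2\epsilon}{\sqrt w}.
\end{equation}
The first inequality is the approximate invariance under dilations.

\emph{The weights.} Let $\kappa=\epsilon/w$ and
$$
\rho_z=\cosh(\kappa z),\qquad X_z=\frac{\sinh(\kappa(z+\frac12))}{2\sinh(\kappa/2)}.
$$
Then $X_z-X_{z-1}=\rho_z$ and $X_{-L-1}<0<X_L$. Moreover $|X_z|$ and $|X_{z-1}|$ are at most $2w\rho_z/\epsilon$, and $e^{-2\epsilon}\leq\rho_{z+k}/\rho_z\leq e^{2\epsilon}$ for $|k|\leq w+1$. For a profile of finite potential define
$$
\cA=\sum_{z\in I}\rho_zG^*(y(z)),\qquad\cR=\sum_{z\in I}\rho_zr(z).
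$$
We will show that
\begin{equation}\label{key}
\cA\leq w\epsilon^{-2}\,\cR.
\end{equation}

By the Cauchy-Schwarz inequality, convolution with a kernel $(e_k)_{|k|\leq w+1}$ has norm at most $e^{\epsilon}\sum_k|e_k|$ in $\ell^2$ with weights $\rho$. Together with (\ref{fenchel}), (\ref{window}) and $\|x(z)\|\leq C\|\bar y(z)\|$, this gives
\begin{align}
\sum_z\rho_z\bigl(\|y(z)\|^2+\|x(z)\|^2\bigr)&=O(\cA),\label{size}\\
\sum_z\rho_z\bigl(\|\bar y(z+1)-\bar y(z)\|^2+\|\bar x(z)-\bar x(z-1)\|^2\bigr)&=O(\epsilon^2\cA/w).\label{increments}
\end{align}

\emph{The dilation.} Summation by parts yields
\begin{align*}
\sum_i\rho_iF(\bar y(i))&=-\sum_iX_i\bigl\{F(\bar y(i+1))-F(\bar y(i))\bigr\},\\
\sum_{j\in I}\rho_jG(\bar x(j))&=-\sum_{j\in I}X_{j-1}\bigl\{G(\bar x(j))-G(\bar x(j-1))\bigr\}+X_LG(\bar x(L))-X_{-L-1}G(\bar x(-L-1)).
\end{align*}
The two boundary terms are nonnegative because $G\geq0$, and we drop them. Expand the first brace at $\bar y(i)$ and the second at $\bar x(j)$. By (\ref{increments}) and the bound on $|X|$, the Taylor remainders add up to $O(\epsilon\cA)$. Next replace the gradient $g(\bar x(j))$ by $y(j)$. By (\ref{fenchel}), (\ref{increments}) and Cauchy-Schwarz, this costs $O(\sqrt{w\cA\cR})=O(\epsilon\cA+w\cR/\epsilon)$. With $k=i-j$ we have
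$$
\bar y(i+1)-\bar y(i)=\sum_j(W_{k+1}-W_k)\,y(j),\qquad\bar x(j)-\bar x(j-1)=\sum_i(W_k-W_{k+1})\,x(i).
$$
Therefore
\begin{equation}\label{dilation}
\sum_i\rho_iF(\bar y(i))+\sum_{j\in I}\rho_jG(\bar x(j))\geq\sum_{i,j}(X_i-X_{j-1})(W_k-W_{k+1})\ip{x(i)}{y(j)}-O(\epsilon\cA+w\cR/\epsilon).
\end{equation}

Only $|k|\leq w+1$ contributes, and there $X_i-X_{j-1}=(k+1)\rho_j(1+O(\epsilon))$. Also
$$
(k+1)(W_k-W_{k+1})=W_k+\bigl\{kW_k-(k+1)W_{k+1}\bigr\}.
$$
By (\ref{window}), the coefficient of $\ip{x(i)}{y(j)}$ in (\ref{dilation}) thus differs from $\rho_jW_k$ by at most $\rho_je_k$, where $\sum_ke_k=O(\epsilon)$. By (\ref{size}) the double sum equals $\sum_j\rho_j\ip{\bar x(j)}{y(j)}+O(\epsilon\cA)$. Since $\ip{\bar x(j)}{y(j)}-G(\bar x(j))=G^*(y(j))-r(j)$, we obtain
$$
\sum_i\rho_iF(\bar y(i))\geq\cA-O(\epsilon\cA+w\cR/\epsilon).
$$

\emph{Conclusion.} By (B) and the convexity of $G^*$, the left side is at most $(1-\delta)e^{2\epsilon}\cA$. Hence $\delta\cA\leq M_0(\epsilon\cA+w\cR/\epsilon)$ with $M_0=M_0(C)$. For $\delta\geq2M_0\epsilon$ this is (\ref{key}). At a fixed point $\cR=0$, so $\cA=0$ and $y=0$.

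If $F$ is convex then $F\geq0$, and (\ref{key}) and (\ref{descent}) give
$$
\cU(y)\leq\cA\leq w\epsilon^{-2}\cosh(\kappa L)\,\bigl\{\cU(y)-\cU(Ty)\bigr\}.
$$
So $\cU$ decays geometrically along the iteration. By (B), convexity of $G^*$ and (\ref{fenchel}), $\cU(y)\geq\frac{\delta}{2C}\sum_z\|y(z)\|^2$.
\end{IEEEproof}

\subsection{Chain with a Flat Window}

For the flat window we will need the shift argument of \cite{YJNP,KYMP}, in the following form. A convex cone defines an order: $y\preceq\tilde y$ if $\tilde y-y$ lies in the cone.

\begin{lemma}\label{flat}
Assume (A) and (B). Let $\cY\subset Y$ and $\cX\subset\cH$ be convex, with $0\in\cY$, $f(\cY)\subset\cX$ and $g(\cX)\subset\cY$. Suppose that they are ordered by convex cones $C_\cY$ and $C_\cX$, and that $f$ and $g$ are increasing on them. Let $\Lambda$ be a bounded linear form, positive on $Y\setminus\{0\}$, with $\Lambda(v)\geq\|v\|$ on $C_\cY$. Let $y^+\in\cY$ satisfy $0\preceq y^+$ and $g(f(y^+))\preceq y^+$.

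There is $M'=M'(C,\|\Lambda\|)$ such that for the flat window with $w\geq M'/\delta$, and for every $L$, the only fixed point with all $y(z)\in\cY$ and $y(z)\preceq y^+$ is $y=0$.
\end{lemma}

\begin{IEEEproof}
Call the given fixed point $\hat y$. Replace $I$ by the half line $z\geq-L$, and iterate from the profile equal to $y^+$ there. By induction the iterates decrease in time, increase in $z$, and dominate both $0$ and $\hat y$. Since $\Lambda$ bounds the norm on $C_\cY$, they converge to a fixed point $y$ of the half line system. For the same reason $y(z)$ has a limit $y_\infty$ as $z\to+\infty$, and
$$
V=\sum_z\|y(z+1)-y(z)\|\leq\Lambda(y_\infty),\qquad\Lambda(\hat y(z))\leq\Lambda(y_\infty).
$$
With $x_\infty=f(y_\infty)$ we have $y_\infty=g(x_\infty)$. The increments of $\bar y$ and $\bar x$ have norm $O(V/w)$, and their norms sum to $O(V)$. Taylor's formula and $G\geq0$ give
$$
F(y_\infty)+G(x_\infty)\geq\sum_i\ip{x(i)}{\bar y(i+1)-\bar y(i)}+\sum_j\ip{\bar x(j)-\bar x(j-1)}{y(j)}-O(V^2/w).
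$$
The first sum equals $\sum_j\ip{\bar x(j-1)}{y(j)-y(j-1)}$, so the two sums telescope to $\ip{x_\infty}{y_\infty}$. Hence $U(y_\infty)\leq O(\|y_\infty\|^2/w)$. But $U(y_\infty)\geq\delta\|y_\infty\|^2/(2C)$. For $w\geq M'/\delta$ this forces $y_\infty=0$, and then $\hat y=0$.
\end{IEEEproof}

\section{Vector Spins on Complete Graphs}

Take a Curie-Weiss model with coupling $J>0$ and spins in $\mathbb R^d$, distributed a priori according to a compactly supported probability measure $\mu$. Add a uniform field $h$ and i.i.d.\ integrable random fields $H$. The mean field equation and its potential are
$$
y=h+J\nabla\Phi(y),\qquad\Psi_h(y)=\frac{|y-h|^2}{2J}-\Phi(y),\qquad\text{where }\Phi(y)=\E\ln\int e^{\ip{y+H}{s}}\mu(ds).
$$
Suppose that $\Psi_h$ has a unique global minimizer $y_*$, with positive definite Hessian. Put $G(x)=J|x|^2/2$ and $F(v)=\Phi(y_*+v)-\Phi(y_*)-\ip{\nabla\Phi(y_*)}{v}$. Then (A) holds, because the Hessian of $\Phi$ is a covariance of bounded spins. Also $U(v)=\Psi_h(y_*+v)-\Psi_h(y_*)$ grows quadratically at infinity, so (B) holds. By Theorem~\ref{main}, a wide harmonic chain terminated in $y_*$ has no other fixed point. This covers Ising, Potts and rotor spins, with or without random fields.

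The shape of the window matters. For plane rotors, $\mu$ is uniform on the unit circle and $H=0$, so $\Phi(y)=\ln I_0(|y|)$, where $I_0$ is the modified Bessel function. Let $J>2$. The function $I_0'/I_0$ is strictly concave on $(0,\infty)$, with slope $1/2$ at the origin. Hence $\Psi_0$ is minimal on a circle of radius $R_0>0$. For $h\neq0$, $\Psi_h$ has a unique minimizer $y_*$, which is parallel to $h$ and satisfies $|y_*|>R_0$. Its Hessian is positive in the radial direction by concavity, and equals $|h|/(J|y_*|)$ in the angular direction. So (A) and (B) hold for all $h\neq0$, and the static threshold is $h_s=0$.

\begin{proposition}\label{rotor}
For plane rotors with $J>2$ there are $h_0>0$, $w_0$ and $\ell$ such that, whenever $0<|h|\leq h_0$, $w\geq w_0$ and $L\geq\ell w$, the flat chain terminated in $y_*$ has a non-constant fixed point. It is a local minimizer of $\cU$.
\end{proposition}

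\begin{IEEEproof}
We use the uncentered variable, so that $y(z)=y_*$ outside $I$. For $|h|\leq1$ we may take for $Y$ the disc $|y|\leq J+1$. We have
$$
\cU(y)=\sum_z\Bigl\{\Psi_h(\bar y(z))-\Psi_h(y_*)+\frac1{2J}\sum_kW_k|y(z-k)-\bar y(z)|^2\Bigr\},
$$
and the steps of $\bar y$ are at most $2(J+1)/w$. On the disc $|y|\leq R_0/2$, the difference $\Psi_h-\Psi_h(y_*)$ exceeds a positive constant, uniformly for small $h$. So there is $b>0$ such that $\cU>bw$ as soon as $|\bar y(z)|\leq R_0/4$ for some $z$. For large $w$ it follows that, on the compact set $\{\cU\leq bw\}$, the closed polygon with vertices $\bar y(z)$ avoids the origin. Its winding number is locally constant on this set.

Consider the profile that rotates $y_*$ through one full turn, at constant speed, over $\ell w$ positions. For large $\ell$ its winding number is one. At most $(\ell+1)w$ positions contribute to $\cU$, each by $O(\ell^{-2}+|h|)$. Choosing first $\ell$ large and then $h_0$ small makes $\cU<bw$. The minimizer of $\cU$ among the profiles of $\{\cU\leq bw\}$ with winding number one is therefore a local minimizer. By (\ref{descent}) it is a fixed point.
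\end{IEEEproof}

\section{Survey Propagation on Coupled Sparse Graphs}

\subsection{$K$-Satisfiability}

Let $K\geq3$. Each position carries $N$ variables, and each position $z\in I$ carries $\alpha N$ clauses. A clause at $z$ picks each of its $K$ variables independently, at position $z+k$ with probability $W_k$, and gives it a fair sign. The flat window gives the ensemble of \cite{HMU1,HMU2}.

We recall the distributional SP equations, which describe the limit $N\to\infty$. Put $\lambda=K\alpha/2$. A clause at $z$ sends a random survey $\eta\in[0,1)$. Let $\omega(z)$ be $\lambda$ times its law, restricted to $(0,1)$, and let $\omega(z)=0$ outside $I$. A variable at $z$ receives two independent Poisson lists of surveys, one for each sign, both of intensity $\sum_kW_k\,\omega(z-k)$. Let $A$ and $B$ be the products of $1-\eta$ over the two lists. The variable sends
\begin{equation}\label{sp}
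u=\frac{A(1-B)}{A+B-AB}.
\end{equation}
A clause at $z$ sends the product of $K-1$ independent such messages, each taken from position $z+k$ with probability $W_k$.

Let $\alpha_{\rm SP}(L,W)$ be the infimum of the densities at which these equations have a solution other than $\eta=0$. Let $\alpha_s$ be the satisfiability threshold of uncoupled random $K$-SAT.

\begin{theorem}\label{sat}
There are an absolute constant $K_0$ and constants $M_K$ such that the following hold.
\begin{enumerate}
\item[(i)] For every $K\geq3$ and every window, $\limsup_{L\to\infty}\alpha_{\rm SP}(L,W)\leq\alpha_s$.
\item[(ii)] For every $K\geq3$, the harmonic window, and every $L$, we have $\alpha_{\rm SP}(L,W)\geq\alpha_s-M_K/\ln w$. Below this bound the SP iteration converges to $\eta=0$ from all initial laws with $\E[-\ln(1-\eta)]<\infty$.
\item[(iii)] For every $K\geq K_0$, the flat window, and every $L$, we have $\alpha_{\rm SP}(L,W)\geq\alpha_s-M_K/w$.
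\end{enumerate}
\end{theorem}

\subsubsection{The potential}

Write $\phi=-\ln(1-\eta)$, $a=-\ln A$ and $b=-\ln B$. An \emph{intensity} will mean a finite measure $\omega$ on $(0,1)$ with $\int\phi\,d\omega<\infty$. We identify it with its moments $y_n=\int\eta^nd\omega$, $n\geq1$. We use one external result, \cite[Theorem 1.1]{AV2}: for every $K\geq3$ the satisfiability threshold exists and equals
\begin{equation}\label{AV}
\alpha_s=\inf_{\omega\neq0}\,(K-1)^{K-1}\Bigl(\frac2K\Bigr)^K\left(\frac{\sum_{n\geq1}y_n^{K/(K-1)}/n}{-\E\ln(A+B-AB)}\right)^{K-1}.
\end{equation}
The infimum is over intensities, and both lists have intensity $\omega$. Apart from the first moment bound $\alpha_s\leq2^K\ln2$, the proofs use $\alpha_s$ only through this formula.

Every solution of the SP equations consists of intensities. Indeed, let $\tau(t)$ be the maximum of $\Prob(b>t)$ over the $n_0<\infty$ positions that meet a clause. Since $u\leq1-B$, every survey satisfies $\Prob(\phi>t)\leq\tau(t)^2$. Subadditivity of $\min(\cdot,s)$ gives
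$$
\int_0^s\tau\leq\sum_z\E\min(b(z),s)\leq n_0\lambda\int_0^s\tau^2\qquad\text{for all }s.
$$
As $\tau(t)\to0$, this implies $\int_0^\infty\tau<\infty$. Then $t\tau(t)$ is bounded, and so even $\E\phi^2<\infty$.

Let $\cH$ be the space of sequences with scalar product $\ip v{\tilde v}=\sum_{n\geq1}v_n\tilde v_n/n$. Write $[\eta]=(\eta^n)_{n\geq1}$. These vectors span a dense subspace, and $\ip{[\eta]}{[\eta']}=-\ln(1-\eta\eta')$. For an intensity $y$ define
$$
F(y)=-\tfrac12\E\ln(A+B-AB),\qquad f(y)=(\E u^n)_{n\geq1}.
$$
The functional $F$ is the site term of the SP complexity. A convexity calculation for SP also appears in \cite{AV1,AV2}. We need a two-sided bound, and give a full proof.

\begin{lemma}\label{hessian}
On intensities, $F$ has gradient $f$, and its Hessian is a self-adjoint operator $P(y)$ on $\cH$ with $0\leq P(y)\leq1$. In particular $F$ is convex and $f$ is $1$-Lipschitz.
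\end{lemma}

\begin{IEEEproof}
We have $0\leq-\ln(A+B-AB)\leq a$. So the Poisson series for $F$ converges absolutely and may be differentiated term by term. The derivative in the direction $[\eta]$ is the effect of adding $\eta$ to one list, summed over the two lists. Adding $\eta$ to the first list multiplies $A+B-AB$ by $1-\eta u$. By symmetry the derivative is $-\E\ln(1-\eta u)=\ip{f(y)}{[\eta]}$. Adding two points to empty lists shows in the same way that the Hessian at $y=0$ is the scalar product of $\cH$.

Now use the identity
$$
-\ln(A+B-AB)=\frac{a+b}2-\ln\Bigl(2\cosh\frac{a-b}2\Bigr)+\sum_{j\geq1}\frac{e^{-j(a+b)/2}}{j\,\bigl(2\cosh\frac{a-b}2\bigr)^j}.
$$
The function $1/\cosh$ is an infinitely divisible characteristic function. Hence $\ln\cosh(t/2)$ is a positive mixture of the functions $1-\cos\xi t$, and $\cosh^{-j}(t/2)$ is a positive mixture of the functions $\cos\xi t$. For $s=j/2+i\xi$ with $j\geq0$,
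$$
\E\bigl[e^{-j(a+b)/2}\cos\xi(a-b)\bigr]=|\E e^{-sa}|^2=e^{-\ell_s(\omega)},\qquad\ell_s(\omega)=2\,{\rm Re}\int(1-e^{-s\phi})\,d\omega.
$$
The form $\ell_s$ is linear, and nonnegative on intensities. Thus, up to an affine term, $F=\int(e^{-\ell_s(\omega)}-1)\,m(ds)$ for a positive measure $m$. The only infinite part of $m$ is a L\'evy measure on the line $j=0$, where $\ell_s=O(\min(|\xi|,1))$. So we may differentiate twice under the integral. The Hessian, evaluated on a difference $\nu$ of intensities, is
$$
\int\ell_s(\nu)^2e^{-\ell_s(\omega)}\,m(ds).
$$
This lies between $0$ and its value at $\omega=0$, which is the squared norm of $\nu$ in $\cH$.
\end{IEEEproof}

Let $Y\subset\cH$ consist of the moment vectors of measures on $(0,1)$ of mass at most $\lambda+K^3$; the extra mass is used only for (iii). This set is convex. It is closed because an atom at $1$ has infinite norm. Truncating near $1$ shows that intensities are dense in $Y$, and that the continuous extension of $f$ is still given by (\ref{sp}). We extend $F$ by continuity as well.

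Let $G(x)=\sum_n\chi(x_n)/n$, where $\chi(0)=0$, $\chi'(t)=\lambda t^{K-1}$ on $[0,1]$, and $\chi'$ is continuous and constant on each side of $[0,1]$. On moment vectors of laws, $g(x)_n=\lambda x_n^{K-1}$, which is the clause update. So the SP equations read $y=Ty$, and (A) holds with $C=\max(1,K\lambda)$. If $0\leq y_n\leq\lambda$ for all $n$, then $G^*(y)$ equals
$$
\Gamma(y)=\frac{K-1}K\,\lambda^{-1/(K-1)}\sum_n\frac{y_n^{K/(K-1)}}n,
$$
and otherwise $G^*(y)=+\infty$. Formula (\ref{AV}) says that
\begin{equation}\label{ratio}
\sup_{\omega\neq0}\frac{F(y)}{\Gamma(y)}=\Bigl(\frac\alpha{\alpha_s}\Bigr)^{1/(K-1)}.
\end{equation}
For $0<\alpha<\alpha_s$ it follows, by truncation, that (B) holds on $Y$ with $\delta=(\alpha_s-\alpha)/(K\alpha_s)$.

\subsubsection{All $K\geq3$}

Part (ii) now follows from Theorem~\ref{main}.

For (i) let $\alpha>\alpha_s$. By (\ref{ratio}) some intensity has $F(y)>\Gamma(y)$. The point $y^\circ=g(f(y))\in Y$ maximizes $\ip{f(y)}{\cdot}-\Gamma$ over nonnegative sequences, so convexity of $F$ gives $U(y^\circ)<0$. The profile equal to $y^\circ$ on $I$ then has $\cU<0$ for large $L$. Let $\beta=(2L+1)G^*(y^\circ)$, and minimize $\cU$ under the constraint $\sum_zG^*(y(z))\leq\beta$.

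The constraint set is compact. Indeed $y_n$ decreases in $n$, so on this set $y_n\to0$ uniformly. Since $K/(K-1)<2$, the tails $\sum_{m>n}y_m^2/m$ also tend to $0$ uniformly. As $\cU$ is lower semicontinuous, there is a minimizer $y$, and $y\neq0$.

Let $\theta$ be the largest number in $(0,1]$ such that $\theta Ty$ satisfies the constraint. The profile $\theta Ty$ minimizes
$$
v\mapsto\sum_{z\in I}\bigl\{\theta^{-1/(K-1)}G^*(v(z))-\ip{\bar x(z)}{v(z)}\bigr\},
$$
and it saturates the constraint if $\theta<1$. By strict convexity it is the unique constrained minimizer of $\sum_z\{G^*(v(z))-\ip{\bar x(z)}{v(z)}\}$. Up to a constant, this last function lies above $\cU$ and touches it at $y$, because $F$ is convex. Hence $y=\theta Ty$. This is a non-trivial solution of the SP equations at density $\theta\alpha\leq\alpha$, which proves (i).

\subsubsection{Flat window and large $K$}

We show that for large $K$ all solutions lie in a region where SP preserves an order. Let $\alpha<\alpha_s$, so that $\lambda\leq K2^{K-1}\ln2$. Throughout, $K$ is sufficiently large, and $\lesssim$ and $\gtrsim$ hide absolute constants.

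Let $u'$ be (\ref{sp}) with $A$ and $B$ exchanged. Put $p=1-u-u'$ and $\Delta=b-a$. Then
$$
(u,u',p)=\frac{(e^b-1,\;e^a-1,\;1)}{e^a+e^b-1},
$$
from which
\begin{equation}\label{basic}
A(1-B)\leq u\leq1-B,\qquad u\leq\frac1{1+e^{-\Delta}},\qquad\max(u,u')\geq\frac{1-B}2,\qquad AB\leq p\leq A.
\end{equation}
Let $\cY$ be the set of intensities in $Y$ with
$$
y_1\leq K\ln2,\qquad y_2\leq y_1/K^2,\qquad y_3\leq y_2/K^2.
$$
Let $\cX$ be the set of moment vectors of laws on $[0,1)$ with $\sum_nx_n/n<\infty$ and
$$
x_1\leq1/2,\qquad x_2\leq0.6\,x_1,\qquad x_3\leq0.6\,x_2.
$$

\emph{Step 1: invariance.} Clearly $g(\cX)\subset\cY$. Let $y\in\cY$ and $x=f(y)$, and note that $y_2\leq1/K$. By symmetry $x_1\leq1/2$. The lists contain a survey above $1/2$ with probability at most $16y_3$. The other surveys have $\eta\leq\phi\leq\eta+2\eta^2$, so their contribution to $a$ has mean $y_1+O(y_2)$ and variance $O(y_2)$. Hence
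\begin{equation}\label{conc}
a-y_1\to0\ \text{ and }\ b-y_1\to0\quad\text{in probability as }K\to\infty,\text{ uniformly on }\cY.
\end{equation}
Their contribution to $\Delta$ has fourth moment $\lesssim y_3+y_2^2$. By (\ref{basic}),
$$
\Prob(u>0.55)\leq\Prob(\Delta>0.2)\lesssim y_3+y_2^2\lesssim y_2/K.
$$
On the other hand $(1-B)^2\geq1-\prod(1-\eta^2)$, where the product is over the second list. So (\ref{basic}) gives $x_2\geq\E(1-B)^2/8\geq(1-e^{-y_2})/8$. Thus $x_{n+1}\leq0.55x_n+\Prob(u>0.55)\leq0.6x_n$ for $n=1,2$. Also $\sum_nx_n/n\leq\E b<\infty$. So $f(\cY)\subset\cX$.

\emph{Step 2: every solution takes its values in $\cY$.} Consider a non-trivial solution. Let $\sigma^2<\infty$ be the largest variance of $\Delta$ along the chain. At each position $\Delta$ is a symmetric compound Poisson variable, so $\E\cos\xi\Delta\geq e^{-\sigma^2\xi^2/2}$. The function $(1-|\cdot|/t)_+$ has a nonnegative Fourier transform. With $\mathcal N$ a standard Gaussian and $C_1$ an absolute constant, this gives
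$$
\Prob(|\Delta|\leq t)\geq\E(1-\sigma|\mathcal N|/t)_+\geq\frac t{t+C_1\sigma}.
$$
By (\ref{basic}) and $u+u'\leq1$, we have $u^n+u'^n\leq(1+e^{-|\Delta|})^{-(n-1)}$. When $|\Delta|\leq\frac12\ln n$ this is at most $1/(1+\ln n)$, because $(n-1)/\sqrt n\geq\ln n$. Therefore, for $n\geq2$ and at every position,
$$
2x_n\leq1-\frac{\ln n}{1+\ln n}\cdot\frac{\ln n}{\ln n+2C_1\sigma}\leq\Bigl(1+\frac{\ln n}D\Bigr)^{-1},\qquad\text{with }D\lesssim1+\sigma.
$$
The variance of $\Delta$ is $2\int\phi^2d\omega$, and the coefficient of $\eta^n$ in $\phi^2$ is $\lesssim(\ln n)/n$. The clause update then gives
$$
\sigma^2\lesssim K\sum_{n\geq2}\frac{\ln n}n\Bigl(1+\frac{\ln n}D\Bigr)^{1-K}\lesssim K\int_0^\infty t\Bigl(1+\frac tD\Bigr)^{1-K}dt\lesssim\frac{(1+\sigma)^2}K.
$$
So $\sigma^2\lesssim1/K$, and $\Prob(u>0.55)\lesssim1/K$ at every position.

For $n=1,2$ let $q_n<1$ be the largest ratio $x_{n+1}/x_n$ over the positions where $x\neq0$. Fix such a position and write $y$ for the intensity that it receives. Then $y_{n+1}\leq q_n^{K-1}y_n$. If $y_1\geq1$, then $x_2\geq(1-e^{-1})^2/8$, and both ratios are at most $0.6$ as in Step 1. If $y_1<1$, put $d_n=y_n-y_{n+1}$. By (\ref{basic}), $x_1\leq y_1$, $x_2\leq y_1^2+y_2$, and
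\begin{align*}
x_1-x_2&\geq\E[A]\,\E[B(1-B)]=e^{-2y_1}(1-e^{-d_1})\gtrsim d_1,\\
x_2-x_3&\geq\E[A^2]\,\E[B(1-B)^2]\geq e^{-3y_1}\bigl\{(1-e^{-d_1})^2+e^{-2d_1}(e^{d_2}-1)\bigr\}\gtrsim d_1^2+d_2.
\end{align*}
In both cases we get $1-q_1\gtrsim1-q_1^{K-1}$, that is, $1+q_1+\dots+q_1^{K-2}\lesssim1$. For large $K$ this keeps $q_1$ below an absolute constant less than $1$. Then $d_1\geq y_1/2$, so $1-q_2\gtrsim1-q_2^{K-1}$, and the same conclusion holds for $q_2$. Thus $q_n^{K-1}\leq K^{-2}$. Since also $x_1\leq1/2$, the solution takes its values in $\cY$.

\emph{Step 3: the Hessian on $\cY$.} Let $e_n$ be the coordinate sequences and $P_{nm}=(P(y)e_m)_n$. Adding $\eta$ to either list shows that
$$
\sum_mP_{nm}\eta^m=\E\Bigl[\Bigl(\frac{u(1-\eta)}{1-\eta u}\Bigr)^n+\Bigl(\frac{u+\eta p}{1-\eta u'}\Bigr)^n-2u^n\Bigr].
$$
We extract coefficients, using the symmetry between $u$ and $u'$ and the self-adjointness of $P$:
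\begin{align*}
P_{1m}&=P_{m1}/m=\E\bigl[p(1-u)u^{m-1}\bigr],\\
P_{22}&=\E\bigl[u^2(1-u)(1-3u)+2uu'(1-u)(1-u')+(1-u)^2(1-u')^2\bigr].
\end{align*}
Put $t=e^{-y_1}\geq2^{-K}$ and $t'=t(1-t)$. We claim that, for an absolute constant $c_0>0$,
\begin{equation}\label{entries}
c_0t\leq P_{11}\leq t,\qquad P_{12}\geq c_0t',\qquad P_{22}\geq c_0,\qquad\|Pe_1-P_{11}e_1\|\leq\sqrt2\,t'.
\end{equation}
The upper bound on $P_{11}$ follows from $p\leq A$. By Minkowski's inequality and $\sum_{m\geq2}mu^{2m-4}\leq2/(1-u)^2$, the last norm is at most $\sqrt2\,\E[pu]\leq\sqrt2\,\E[A(1-B)]=\sqrt2\,t'$. The lower bound on $P_{11}$, and the one on $P_{12}$ when $y_1\geq1$, follow from (\ref{conc}). When $y_1<1$,
$$
P_{12}\geq\E[A^2]\,\E[B^2(1-B)]\geq e^{-4}\bigl(1-e^{-(y_1-2y_2+y_3)}\bigr)\gtrsim y_1\geq t'.
$$
Finally $|u-u'|\leq|\Delta|$ tends to $0$ in probability by (\ref{conc}). For $u=u'\leq1/2$ the polynomial in $P_{22}$ equals $u^2(1-u)(3-5u)+(1-u)^4\geq1/16$. This proves (\ref{entries}).

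\emph{Step 4: the order.} For $v\in\cH$ write $v^\perp=v-v_1e_1-v_2e_2$. Define the closed convex cones
\begin{align*}
C_\cX&=\{v:\ v_1\geq0,\ \ v_2\geq-2^{-K}v_1,\ \ \|v^\perp\|\leq K(v_1+v_2)\},\\
C_\cY&=\{v:\ v_1\geq0,\ \ K\|v^\perp\|\leq v_2+0.4^Kv_1\}.
\end{align*}
As $\cX$ and $\cY$ are convex, it suffices to check that the derivatives of $g$ and $f$ send one cone into the other.

On $\cX$ the derivative of $g$ is diagonal, with entries $D_n\geq0$. With $\gamma=0.6^{K-2}$ they satisfy $D_2\leq\gamma D_1$, and $D_n\leq\gamma D_2$ for $n\geq3$. For $v\in C_\cX$,
$$
D_2v_2+0.4^KD_1v_1\geq D_2\bigl(v_2+0.36\,(2/3)^Kv_1\bigr)\geq K^2\gamma D_2(v_1+v_2).
$$
The second inequality holds because $(2/3)^K$ dominates both $K^2\gamma$ and $2^{-K}$. So the image of $v$ lies in $C_\cY$.

Now let $v\in C_\cY$ and $s=v_2+0.4^Kv_1\geq0$. Then $v=v_1e_1+se_2+\zeta$, with $\zeta_1=0$ and $\|\zeta\|\leq s/K+0.4^Kv_1$. By (\ref{entries}) and $\|P\|\leq1$,
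\begin{align*}
(Pv)_1&\geq c_0tv_1+c_0t's-\sqrt2\,t'\|\zeta\|\geq c_0tv_1/2,\\
(Pv)_2&\geq2c_0t'v_1+c_0s-\sqrt2\,\|\zeta\|\geq c_0s/2+(2c_0t'-\sqrt2\cdot0.4^K)v_1.
\end{align*}
If $y_1\geq1$, the last term is nonnegative because $t'\geq2^{-K-1}$. If $y_1<1$, it is at least $-2^{-K}(Pv)_1$ because $t>1/e$. In both cases $(Pv)_1+(Pv)_2\gtrsim tv_1+s$, whereas $\|Pv\|\lesssim tv_1+s$. So $Pv\in C_\cX$.

\emph{Step 5: conclusion.} The form $\Lambda(v)=3(v_1+v_2)$ is positive on $Y\setminus\{0\}$ and bounds the norm on $C_\cY$. Let $y^+$ be an atom of mass $K^3\ln2$ at $\eta=K^{-2}$. It lies in $\cY$, and
$$
y_1^+=K\ln2,\qquad y_2^+=(\ln2)/K,\qquad\|(y^+)^\perp\|\leq K^{-3}.
$$
In particular $0\preceq y^+$. For $x\in\cX$ we have
$$
g(x)_1\leq K\ln2,\qquad g(x)_2\leq K\,0.6^{K-1},\qquad\|g(x)^\perp\|\leq2K\,0.36^{K-2}\|x\|.
$$
Hence $g(x)\preceq y^+$ whenever $\|x\|\leq2K$. Since $f$ is $1$-Lipschitz, this applies to $x=f(y^+)$. It also applies to every $\bar x(z)$ of a solution. Indeed $S=\max_z\|y(z)\|$ bounds all $\|\bar x(z)\|$, and the same estimates give $S\leq K+S/2$. Lemma~\ref{flat} now shows that every solution is trivial for $w\geq M'/\delta$. This proves (iii) and completes the proof of Theorem~\ref{sat}.

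\subsection{$Q$-Coloring}

We use the ensemble of \cite{HMU2}, with a general window. Each position $z\in I$ carries $cN/2$ edges. Each edge picks its two endpoints independently, at position $z+k$ with probability $W_k$.

A color-symmetric survey $\eta\in[0,1]$ is the probability that a neighbor is frozen, in which case it forbids a uniformly random color \cite{MPWZ}. Given a list of surveys, let $Z$ be the probability that some color remains allowed. Let $u$ and $u_2$ be the conditional probabilities that exactly one and exactly two colors remain. The outgoing survey is $u$. In the individual system the list has ${\rm Poisson}(c)$ i.i.d.\ entries, and the complexity is
$$
\E\ln Z-\frac c2\,\E\ln(1-\eta\eta'/Q),
$$
with $\eta'$ an independent copy of $\eta$. Let $c_s$ be the static threshold of the cavity method, that is, the infimum of the $c$ for which the individual SP equation has a solution of negative complexity. We do not claim that $c_s$ is the colorability threshold. Define $c_{\rm SP}(L,W)$ as for $K$-SAT.

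\begin{theorem}\label{col}
Let $Q\geq3$ and consider color-symmetric surveys. For every window, $\limsup_{L\to\infty}c_{\rm SP}(L,W)\leq c_s$. There is a constant $M_Q$ such that, for every $L$, $c_{\rm SP}(L,W)\geq c_s-M_Q/\ln w$ for the harmonic window and $c_{\rm SP}(L,W)\geq c_s-M_Q/w$ for the flat window.
\end{theorem}

\begin{IEEEproof}
Use the scalar product $\sum_nv_n\tilde v_n/(nQ^n)$, for which $\ip{[\eta]}{[\eta']}=-\ln(1-\eta\eta'/Q)$. Let $Y$ be the compact set of moment vectors of measures on $(0,1]$ of mass at most $c$. For a Poisson list of intensity $y$ put $F(y)=-\E\ln Z$ and $f(y)=(\E u^n)_n$, and let $G(x)=c\|x\|^2/2$. The SP equations read $y=Ty$, and $U$ is the complexity.

Write $s=\eta/Q$ and $s'=\eta'/Q$. Adding $\eta$ to the list multiplies $Z$ by $1-su$, so $f$ is the gradient of $F$. Adding both $\eta$ and $\eta'$ multiplies $Z$ by
$$
u(1-s)(1-s')+(1-u)-2u_2ss'.
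$$
Since $u_2\leq1-u$, the real part of this expression is at least $0.04$ for all complex $s,s'$ of modulus at most $0.6$. By Cauchy's estimates, the coefficient of $s^ns'^m$ in its logarithm is $O(0.6^{-n-m})$. In orthonormal coordinates the Hessian of $F$ therefore has entries $O(\sqrt{nm}\,(0.6\sqrt Q)^{-n-m})$. These are summable for $Q\geq3$, and (A) follows.

If $U$ takes a negative value, then by (\ref{descent}) for a single site its minimizer is a solution of negative complexity. For large $c$ this happens with $\eta=1$, so $c_s<\infty$. For $c<c'<c_s$ it cannot happen at density $c'$, so $F(y)\leq\|y\|^2/(2c')$ on $Y$. Thus (B) holds with $\delta=1-c/c_s$, and Theorem~\ref{main} gives the harmonic bound. At a density where $U$ takes a negative value, so does $\cU$ for large $L$. Its minimizer is a non-trivial solution, which gives the upper bound.

For the flat window we check that $u$ increases with each survey. Let $T_Q$ be the coupon collector time for $Q$ colors, and let $n_f$ be the number of frozen neighbors in a list. Put $S_k=\Prob(T_Q-n_f>k)$, so that $Z=S_0$ and $u/Q=1-S_1/S_0$. After one more survey $\eta$ is added,
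$$
\frac uQ=1-\frac{(1-\eta)S_1+\eta S_2}{(1-\eta)S_0+\eta S_1}.
$$
The law of $T_Q-n_f$ is a convolution of geometric and reflected Bernoulli laws, so it is log-concave. Hence $S_1^2\geq S_0S_2$, and $u$ increases with $\eta$.

It follows that $f$ and $g$ preserve stochastic domination. This order is defined by the cone of signed measures on $(0,1]$ with nonnegative tails, on which $0\leq v_n\leq nv_1$. Lemma~\ref{flat} applies with $\cY=Y$, $\cX=Y/c$, $\Lambda$ a multiple of $v_1$, and $y^+$ an atom of mass $c$ at $1$.
\end{IEEEproof}

\section{Discussion}

In \cite{HMU1} saturation is explained through the theorem of Lebowitz and Penrose \cite{LP}: a long but finite interaction range enforces the Maxwell construction. That argument concerns the minimum of the free energy, while message passing can stop at any fixed point. Proposition~\ref{rotor} shows that the distinction is real. A flat window has a single length scale, and a soliton whose size is set by that scale can be stable. The harmonic window gives almost the same weight to every scale between $\sqrt w$ and $w$. Shrinking a defect then lowers its potential, whatever its internal structure, and the only fixed point left is the one selected by the Maxwell construction.

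Several questions remain. The prediction of \cite{HMU1} for the flat window is still open for $3\leq K<K_0$, and we have not computed $K_0$. By Proposition~\ref{rotor}, a proof has to use more about $K$-SAT than (A) and (B). The rates $1/\ln w$ and $1/w$ are much slower than the numerics of \cite{HMU2} suggest. Finally, Theorem~\ref{main} needs a convex interaction term, and it would be interesting to know what survives for recursions without this property.

\end{document}
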